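# STRONG CONVERGENCE WITHOUT THE HYBRID PROJECTION STEP: A DOUBLY EXPONENTIAL THRESHOLD FOR COUNTABLY MANY HYPERPLANES IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration that averages, in the dual space, the generalized projections onto countably many closed hyperplanes with a common point. The weight vectors are constant (Cimmino's method) or independent and identically distributed (as in the randomized Kaczmarz method), with means $\gamma_i>0$. In every uniformly convex and uniformly smooth Banach space, the iteration converges strongly, almost surely, provided that the $\gamma_i$ decrease fast enough. In an infinite-dimensional space $L^p$ with $1<p<\infty$ and $p\ne2$, the critical speed is doubly exponential. For $\gamma_i$ proportional to $\exp(-\exp(i^\theta))$, the iteration converges for every such system if $\theta>1$, and diverges in norm for some system if $0<\theta<1$. Geometric and polynomial weights also fail. For $p=2$, all weights give convergence.

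**AMS Subject Classification:** 47H09, 47J25, 65J10, 46B20

**Key Words:** generalized projection, hybrid projection algorithm, Cimmino's method, randomized Kaczmarz method, strong convergence

## 1. Introduction

In what follows, $E$ denotes a uniformly convex and uniformly smooth real Banach space, $J:E\to E^*$ its normalized duality mapping, $\phi$ its Lyapunov functional, and $\Pi_C$ the generalized projection onto a closed convex set $C$. The definitions are recalled in Section 2.

In 2003, Nakajo and Takahashi [14] made the Mann iteration strongly convergent in Hilbert space by following each step with a projection of the starting point. In 2005, Matsushita and Takahashi [13] carried this hybrid method to Banach spaces. In 2010, Tang, Chang, Liu and Liu [20] treated infinitely many mappings at once by an infinite convex combination in $E^*$. For closed quasi-$\phi$-nonexpansive self-mappings $S,T_1,T_2,\dots$ of a bounded closed convex set $C_0$, their scheme is

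$$\begin{cases} y_n=J^{-1}\Big(\alpha_nJSx_n+\beta_nJx_n+\sum\limits_{i=1}^\infty\gamma_{ni}JT_ix_n\Big),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{1.1}$$

If there is a common fixed point, every choice of constant positive weights with sum one gives strong convergence.

The last two lines of (1.1) require a minimization under a growing number of constraints, so one would like to omit them. For general convex constraints, plain projection methods can fail to converge in norm even in Hilbert space (Hundal [9]). For linear equations in Hilbert space, no correction is needed. We ask what happens for linear equations in a Banach space.

By a *system* we mean a sequence of closed affine hyperplanes $H_i\subset E$ with $F=\bigcap_iH_i\ne\emptyset$. We write $\Pi_i=\Pi_{H_i}$ and consider

$$x_0\in E,\qquad x_{n+1}=J^{-1}\Big(\Big(1-\sum_{i=1}^\infty\xi_{ni}\Big)Jx_n+\sum_{i=1}^\infty\xi_{ni}J\Pi_ix_n\Big).\tag{1.2}$$

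The vectors $\xi_n=(\xi_{ni})_{i\ge1}$ are always assumed independent and identically distributed, with

$$\xi_{ni}\ge0,\qquad\sum_i\xi_{ni}\le1,\qquad\gamma_i:=\mathbb E\,\xi_{ni}>0.\tag{1.3}$$

The constant choice $\xi_{ni}=\gamma_i$ is the first line of (1.1) with $S=I$ and $T_i=\Pi_i$. It is the Banach space form of Cimmino's method [7]. If $\xi_n$ is a random coordinate vector, then (1.2) is the randomized Kaczmarz method [19] with generalized projections.

In finite dimensions, dual averaging was studied by Censor and Reich [6], and random Bregman projections by Schöpfer and Lorenz [17]. In infinite dimensions, Alber and Butnariu [2] studied the convergence of successive Bregman projections, chiefly in the weak topology. For finitely many subspaces, norm convergence of cyclic methods is known under closed sum conditions (see Pinkus [15], and Bargetz and Medjic [3]). Norm convergence is also known when the equation or the step length is selected from the current residual, as in Ganichev and Kalton [8] and Schöpfer, Louis and Schuster [18]. None of these results decides the strong convergence of (1.2).

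We show that the answer depends on the decay of the weights. Put $\Gamma_k=\sum_{i>k}\gamma_i$, and let $E$ be an infinite-dimensional space $L^p$ with $1<p<\infty$, $p\ne2$. If

$$\limsup_{k\to\infty}\frac{\log\log(1/\Gamma_k)}{k}>\Big|\log\frac p2\Big|,\tag{1.4}$$

then $x_n\to\Pi_Fx_0$ almost surely, for every system and every $x_0$. If instead, for some constant $C$ and all large $i$,

$$\log\log(1/\gamma_i)\le\frac{Ci}{(\log i)^4},\tag{1.5}$$

then for some system and some $x_0$ there is almost surely no strongly convergent subsequence. For regularly decreasing weights, these conditions locate the critical growth of $\log\log(1/\gamma_i)$ up to a power of $\log i$. The cases between (1.4) and (1.5) are not decided here. We also prove that sufficiently fast decay gives convergence in every $E$, and that all weights do so when both moduli of $E$ are of power type 2.

Four ingredients come from earlier work. The summation argument in Theorem 3.1(iii) is that of Boyle and Dykstra [5]. Moving a vector through a chain of nearby lines is the device of [9] and [11]. Lemma 2.4 adapts the folding of Ben-Tal and Nemirovski [4]. Comparing a random iteration with a differential equation is standard in stochastic approximation [12].

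## 2. Preliminaries

The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a homeomorphism of $E$ onto $E^*$. We set

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2,$$

and $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. The space $E$ is *$s$-convex* if its modulus of convexity is at least $c\varepsilon^s$, and *$r$-smooth* if its modulus of smoothness is at most $C\tau^r$. Here $1<r\le2\le s<\infty$, and $r'=r/(r-1)$. The space $L^p$ is $\max(p,2)$-convex and $\min(p,2)$-smooth.

**Lemma 2.1.** (see [1], [10]) *Let $C\subset E$ be nonempty, closed and convex, and let $x\in E$.*

*(i) $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for all $y\in C$.*

*(ii) $\Pi_Cx$ is the unique $z\in C$ with $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in C$.*

If $H$ is a hyperplane with normal $g\in E^*$, then (ii) gives $J\Pi_Hx=Jx-tg$ for some real $t$. If $H=\ker g$, the condition $\Pi_Hx\in H$ says that $t$ minimizes $\|Jx-tg\|$. Hence

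$$J\Pi_{\ker g}\,x=Jx-P_gJx,\tag{2.1}$$

where $P_g$ is the nearest point mapping of $E^*$ onto $\mathbb Rg$.

**Lemma 2.2.** (see [10], [21], and [3, Proposition 2.9]) *Let $x,y$ range over a fixed ball of $E$.*

*(i) For each $\varepsilon>0$ there is $C_\varepsilon$ with $\|x-y\|\le\varepsilon+C_\varepsilon\phi(x,y)$.*

*(ii) If $E$ is $s$-convex, then $\|x-y\|^s\le C\phi(x,y)$.*

*(iii) If $E$ is $r$-smooth, then $\phi(x,y)\le C\|x-y\|^r$ and $\|Jx-Jy\|^{r'}\le C\phi(x,y)$.*

The last inequality is (ii) applied in $E^*$.

**Lemma 2.3.** (see [16]) *A martingale $\{M_n\}$ in a 2-smooth Banach space with $M_0=0$ and $\sum_n\mathbb E\|M_{n+1}-M_n\|^2<\infty$ converges in norm almost surely.*

The next two lemmas serve the divergence theorem. For $m\ge2$ and an integer $0\le k<2^m$, write $k2^{-m}=\sum_{l=1}^mk_l2^{-l}$ with $k_l\in\{0,1\}$, and put $k_0=0$. Let

$$\mathcal V=\{(l,a,b):1\le l\le m,\ a,b\in\{0,1\},\ a=0\text{ if }l=1\},$$

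$$\mathcal V(k)=\{(l,k_{l-1},k_l):1\le l\le m\}.$$

The first lemma describes $2^m$ nearby lines by fewer than $4m$ equations.

**Lemma 2.4.** *Let $1<p<\infty$ and $q=p/(p-1)$. There are unit vectors $w_0,\dots,w_{2^m}\in\ell_p^{m+1}$ and vectors $f_V\in\ell_q^{m+1}$ $(V\in\mathcal V)$ with $\|f_V\|_1\le4$, such that $w_0$ and $w_{2^m}$ are the first two coordinate vectors and, for $0\le k<2^m$:*

*(i) $\|w_{k+1}-w_k\|\le4(m+1)2^{-m}$;*

*(ii) $\langle w_k,f_V\rangle=0$ for $V\in\mathcal V(k)$;*

*(iii) $\operatorname{dist}(x,\mathbb Rw_k)\le m(m+1)\max_{V\in\mathcal V(k)}|\langle x,f_V\rangle|$ for all $x$.*

*Proof.* Write $x=(x',x_0,\dots,x_{m-1})$ and $S(x)=x'+x_0$. For $\theta\in[0,1]$ put

$$z_l(\theta)=\operatorname{dist}(\theta,2^{1-l}\mathbb Z),\qquad W(\theta)=(1-\theta,z_0(\theta),\dots,z_{m-1}(\theta)).$$

Then $S(W(\theta))=1$, so $\|W(\theta)\|\ge1/2$. Each coordinate of $W$ is 1-Lipschitz. Let $w_k$ be the normalization of $W(k2^{-m})$. This gives the endpoints and (i). Define

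$$\langle x,f_{(l,a,b)}\rangle=\begin{cases}x_l-x_{l-1},&l<m,\ a=b,\\ x_l+x_{l-1}-2^{1-l}S(x),&l<m,\ a\ne b,\\ x_{m-1}-2^{-m}|2a-b|S(x),&l=m.\end{cases}$$

Let $\theta=k2^{-m}$ and $R_l=\sum_{i\ge l}k_i2^{-i}$. Then $z_l(\theta)$ equals $R_l$ or $2^{1-l}-R_l$ according as $k_l$ is 0 or 1. Likewise $z_{l-1}(\theta)$ equals $R_l$ or $2^{1-l}-R_l$ according as $k_{l-1}$ is 0 or 1. This proves (ii).

For (iii), let $\eta$ be the maximum on the right and put $y=x-S(x)W(\theta)$. Then $S(y)=0$, $|y_{m-1}|\le\eta$, and $|y_{l-1}|\le|y_l|+\eta$ for $1\le l<m$. So every coordinate of $y$ is at most $m\eta$ in modulus. □

The second lemma provides a timetable that selects $\mathcal V(0),\mathcal V(1),\dots$ in turn. It is generated by a linear differential equation of small dimension.

**Lemma 2.5.** *Let $1<q<\infty$, $q\ne2$. There are $c_0,C_0>0$ with the following property. Let $2\le m\le D$ be integers with $D\ge C_0$, let $L\ge2$, and put $\mu=e^{-c_0D}$. Then there are*

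- *a curve $c(\tau)=e^{\tau A}c(0)$ in $\mathbb R^d$, with $d\le C_0D^2$,*
- *nonempty families $\Lambda_V$ $(V\in\mathcal V)$ of at most $m+3$ linear forms on $\mathbb R^d$,*
- *closed intervals $Q_0<Q_1<\dots<Q_{2^m-1}$ in $[1/5,4/5]$, of length $5^{-m}$ and separated by gaps of length at least $5^{-m}$,*

*such that the following hold for $K_V(\tau)=\big(\sum_{\ell\in\Lambda_V}\ell(c(\tau))^{q-2}\big)^{-1}$.*

*(i) For $0\le\tau\le L$ and $\ell\in\Lambda_V$ we have $L^{-C_0D}\le\ell(c(\tau))\le L^{C_0D}$. The norms of $A$, $e^{\tau A}$, $c(0)$ and $\ell$ are at most $L^{C_0D}$.*

*(ii) If $V\in\mathcal V(k)$, then $K_V\ge1/\mu$ on the middle three fifths of $Q_k$.*

*(iii) For $0\le\tau\le1$ we have $K_V(\tau)\le\mu$, unless $\tau\in Q_k$ and $V\in\mathcal V(k)$ for some $k$.*

*(iv) For $1\le\tau\le L$ we have $K_V(\tau)\le\mu/\tau^2$.*

*Proof.* Let $I_0=[1/5,2/5]$, $I_1=[3/5,4/5]$ and $I_*=I_0\cup I_1$. Since $q\ne2$, the Weierstrass theorem gives positive trigonometric polynomials $U_b$ $(b=0,1,*)$ of period 1 such that $U_b^{q-2}\le1/2$ on the middle three fifths of each component of $I_b$, and $U_b^{q-2}\ge2$ outside $I_b+\mathbb Z$. Put

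$$B(\tau)=\Big(\frac{1+\tau}2\Big)^D\quad(q>2),\qquad B(\tau)=e^{-D(\tau-1)}+L^{-D}\quad(q<2).$$

For some $c'=c'(q)>0$ and all large $D$,

$$B^{q-2}\le e^{-c'D}\ \text{ on }[0,4/5],\qquad B(\tau)^{q-2}\ge e^{c'D}\tau^2\ \text{ on }[6/5,L].\tag{2.2}$$

For the second inequality with $q<2$, use $B(\tau)\le2\tau^{-D}$.

To $V=(l,a,b)$ attach the functions

$$B(\tau),\qquad U_*(5^{i-1}\tau)^D\ \ (1\le i\le m),\qquad U_b(5^{l-1}\tau)^D,\qquad U_a(5^{l-2}\tau)^D,$$

omitting the last one if $l=1$. Let the components of $c(\tau)$ be the constant 1, the sines and cosines of $2\pi\nu5^{i-1}\tau$ for $1\le i\le m$ and $1\le\nu\le D\max_b\deg U_b$, and either $\tau,\dots,\tau^D$ (if $q>2$) or $e^{-D\tau}$ (if $q<2$). Then $c$ solves a linear equation with a constant matrix $A$. The attached functions are linear forms in $c(\tau)$, and these forms make up $\Lambda_V$. Their coefficients and the entries of $A$ are at most $C^D$ in modulus, and those of $e^{\tau A}$ are at most $(1+L)^D$. Together with the formulas above, this gives (i).

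Put

$$Q_k=\{\tau\in[0,1]:5^{i-1}\tau\in I_{k_i}+\mathbb Z,\ 1\le i\le m\}=\sum_{i=1}^m(2k_i+1)5^{-i}+[0,5^{-m}].$$

On the middle three fifths of $Q_k$, each $5^{i-1}\tau$ lies, modulo 1, in the middle three fifths of $I_{k_i}$. There $1/K_V\le(m+2)2^{-D}+e^{-c'D}$ for $V\in\mathcal V(k)$, which gives (ii).

In the situation of (iii), and also for $1\le\tau<6/5$, one of the periodic functions contributes at least $2^D$ to $1/K_V$. Together with (2.2), this gives (iii) and (iv). □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space. There are numbers $\eta_k>0$, depending only on $E$, with the following property. Assume (1.3) and one of these conditions:*

*(i) $\Gamma_k\le\eta_k$ for infinitely many $k$;*

*(ii) $E$ is $s$-convex and $r$-smooth, and $\limsup_kk^{-1}\log\log(1/\Gamma_k)>\log(s/r)$;*

*(iii) $E$ is 2-convex and 2-smooth.*

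*Then, for every system and every $x_0\in E$, the sequence (1.2) converges strongly to $\Pi_Fx_0$ almost surely.*

*Proof.* The proof has four steps.

(I) *Basic estimates.* Let $z=\Pi_Fx_0$, and write $H_i=\{x:\langle x-z,g_i\rangle=0\}$ with $\|g_i\|=1$. Define $t_{ni},a_{ni},d_{ni},e_n$ by

$$J\Pi_ix_n=Jx_n-t_{ni}g_i,\quad a_{ni}=\langle x_n-z,g_i\rangle,\quad d_{ni}=\phi(\Pi_ix_n,x_n),\quad e_n=\sum_i\gamma_id_{ni}.$$

Lemma 2.1(i) and the convexity of $\phi(z,J^{-1}\cdot)$ give

$$\phi(z,x_{n+1})\le\phi(z,x_n)-\sum_i\xi_{ni}d_{ni}.\tag{3.1}$$

Thus $z$, $x_n$ and $\Pi_ix_n$ have norm at most $\|z\|+\phi(z,x_0)^{1/2}$. After dilating $x_0$ and the system, we may assume that they lie in the unit ball. Then

$$|t_{ni}|=\|Jx_n-J\Pi_ix_n\|\le2,\qquad|a_{ni}|\le\|x_n-\Pi_ix_n\|,\qquad\sum_{n,i}\xi_{ni}d_{ni}\le4.\tag{3.2}$$

Since $\xi_n$ is independent of $x_n$, we have $\mathbb E\sum_ne_n\le4$. From now on we consider only sample paths with $\sum_ne_n<\infty$.

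On such a path, $a_{ni}\to0$ for each $i$ by Lemma 2.2(i). Hence

$$\langle x_n-z,g\rangle\to0\quad\text{for all }g\in Y:=\overline{\operatorname{span}}\{g_i\}.\tag{3.3}$$

By Lemma 2.1(ii), $Jx_0-Jz$ annihilates $F-z$, so it belongs to $Y$. Moreover,

$$2\langle x_n-z,Jx_n-Jz\rangle=\phi(z,x_n)+\phi(x_n,z).$$

If $x_n\not\to z$, the nonincreasing sequence $\phi(z,x_n)$ has a positive limit, and therefore

$$\liminf_{n\to\infty}\,\langle x_n-z,Jx_n-Jx_0\rangle>0.\tag{3.4}$$

It remains to show that (3.4) has probability zero.

(II) *Case (iii).* We have

$$Jx_0-Jx_n=M_n+\sum_{\nu<n}\sum_i\gamma_it_{\nu i}g_i,\qquad M_n=\sum_{\nu<n}\sum_i(\xi_{\nu i}-\gamma_i)t_{\nu i}g_i.$$

By Lemma 2.2, $t_{ni}^2+a_{ni}^2\le Cd_{ni}$. Hence $\mathbb E\|M_{n+1}-M_n\|^2\le C\,\mathbb Ee_n$. The space $E^*$ is 2-smooth, so by Lemma 2.3 the martingale $M_n$ converges almost surely in $Y$. Then (3.3) gives $\langle x_n-z,M_n\rangle\to0$.

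The pairing of $x_n-z$ with the other sum has modulus at most

$$C\sqrt{e_n}\sum_{\nu<n}\sqrt{e_\nu}\le C\sqrt{ne_n}\Big(\sum_\nu e_\nu\Big)^{1/2}.$$

Since $\liminf ne_n=0$, (3.4) fails.

(III) *Choice of $k+1$ times in cases (i) and (ii).* Put $\varepsilon_k=k^{-2k}$.

In case (i), let $\omega(t)=\inf_{\varepsilon>0}(\varepsilon+C_\varepsilon t)$, with the constants of Lemma 2.2(i) for the unit ball. Then $\omega$ is nondecreasing, $\omega(0+)=0$, and $\sum_i\gamma_i|a_{ni}|\le\omega(e_n)$. For each $k$ choose integers $k=N_0<N_1<\dots<N_k$ with

$$k^4N_b\,\omega(1/N_{b+1})\le\varepsilon_k\qquad(0\le b<k),$$

and define $\eta_k=\varepsilon_k/(k^2N_k)$.

In case (ii), choose $\lambda'>\lambda>s/r$ such that $\Gamma_k\le\exp(-\lambda'^k)$ for infinitely many $k$. Put $N_b=\lceil\exp(k^2\lambda^b)\rceil$ for $0\le b\le k$.

In both cases there are infinitely many $k$ with $k^2N_k\Gamma_k\le\varepsilon_k$, and we consider only these. By Markov's inequality, the bounds

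$$\sum_{\nu<2N_b}\xi_{\nu i}\le2k^4N_b\gamma_i\quad(1\le i\le k,\ 0\le b\le k),\qquad\sum_{\nu<2N_k}\sum_{i>k}\xi_{\nu i}\le2\varepsilon_k\tag{3.5}$$

hold with probability $1-O(k^{-2})$. So they almost surely hold for all large $k$ under consideration. Since $\sum e_n<\infty$, for large $k$ we can also choose $n_b\in[N_b,2N_b)$ with $e_{n_b}\le1/N_b$.

(IV) *A rank argument.* Suppose that (3.4) holds. For $0\le a,b\le k$ put

$$h_b=-\sum_{\nu<n_b}\sum_{i\le k}\xi_{\nu i}t_{\nu i}g_i,\qquad G_{ab}=\langle x_{n_a}-z,h_b\rangle.$$

The $k+1$ vectors $h_b$ lie in the span of $g_1,\dots,g_k$, so $\det G=0$. By (3.5), $\|Jx_{n_b}-Jx_0-h_b\|\le4\varepsilon_k$. Hence, for large $k$, we have $|G_{ab}|\le5$ and $G_{aa}\ge c$, where $c>0$ does not depend on $k$.

Let $a>b$. In case (i), (3.2) and (3.5) give

$$|G_{ab}|\le4k^4N_b\,\omega(1/N_a)\le4\varepsilon_k.$$

In case (ii), Hölder's inequality, Lemma 2.2, (3.2) and (3.5) give, for large $k$,

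$$\begin{aligned}|G_{ab}|&\le\Big(\sum_{\nu,i}\xi_{\nu i}|t_{\nu i}|^{r'}\Big)^{1/r'}\Big(2k^4N_b\sum_i\gamma_i|a_{n_a,i}|^r\Big)^{1/r}\\&\le Ck^4N_b^{1/r}N_a^{-1/s}\le Ck^4e^{-k^2(\lambda/s-1/r)}\le4\varepsilon_k.\end{aligned}$$

Every term of $\det G$ other than the diagonal product contains an entry with $a>b$. Therefore

$$\det G\ge c^{k+1}-4\,(k+1)!\,5^kk^{-2k}>0$$

for large $k$, a contradiction. □

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth, and suppose that $E^*$ contains an isometric copy of $\ell^q$, where $1<q<\infty$ and $q\ne2$. Assume (1.3) and (1.5). Then there are $x_0\in E$ and closed hyperplanes $H_i$ through the origin for which the sequence (1.2) almost surely has no strongly convergent subsequence. They depend on the weights only through the means $\gamma_i$.*

The construction uses pairs of nearly parallel hyperplanes, which we call *valves*. A valve acts as a slow projection whose speed is inversely proportional to a second derivative of the norm. Since $q\ne2$, coordinates of very small size can control this speed. Some valves run the differential equation of Lemma 2.5. Its solution opens and closes the other valves, which carry the iterate along the lines of Lemma 2.4.

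*Proof.* The proof has six steps.

(I) *Reduction and parameters.* Let $H_i=\ker g_i$ and $X_n=Jx_n$. By (2.1), the iteration becomes

$$X_{n+1}=X_n-\sum_i\xi_{ni}P_{g_i}X_n,\tag{3.6}$$

and $\|X_n\|$ is nonincreasing. This recursion stays in any closed subspace containing $X_0$ and the $g_i$. So it suffices to work in $\ell^q$ over a countable set, and to arrange that $\{X_n\}$ has no convergent subsequence.

Put $p=q/(q-1)$, $r=\min(p,2)$ and $\vartheta=\min(1,q-1)$. Let $\psi(t)=|t|^{q-2}t$ act coordinatewise. It is $\vartheta$-Hölder on bounded intervals. We have $P_gX=tg$, where $t$ is the unique zero of the decreasing function $t\mapsto\langle\psi(X-tg),g\rangle$.

We build a chain of blocks $j\ge j_0$, with $j_0$ large. Block $j$ uses Lemmas 2.4 and 2.5 with

$$N=N_j=\big\lceil\exp\exp\big(j(\log j)^{-3/2}\big)\big\rceil,\quad L=\frac{N_{j+1}}{N_j},\quad m=\lceil C_1\log j\rceil,\quad D=\lceil C_2\log j\rceil.$$

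Here $C_1=3/((r-1)\log2)$, and $C_2\ge C_1$ is a constant depending only on $q$, fixed in Step (V). We also put

$$\kappa=j^{-2},\quad\rho=N^{-1/(10q)},\quad\sigma=\rho^{1/2},\quad h=\sigma^{\vartheta/4},\quad\delta=N^{-2/5}.$$

Each of $\sigma$, $\sigma^{q-1}$, $\delta^\vartheta$, $\delta/\rho$ and $N^{-1/4}/\sigma$ is at most $h^4$.

The hyperplanes of the chain receive distinct indices, and those of block $j$ will satisfy

$$i\le j(\log j)^{7/3}.\tag{3.7}$$

We write $O^*(a)$ for a quantity of modulus at most $N^{o(1)}a$ as $j\to\infty$, uniformly in $j_0$, the time, the sample path and the indices allowed by (3.7).

Since $\log L$ is of order $(\log j)^{-3/2}\log N$, we have $L\to\infty$ and $L^{C_0D}=O^*(1)$. Fixed powers of $j$ are $O^*(1)$. By (1.5) and (3.7),

$$\log(1/\gamma_i)\le\exp\big(O(j(\log j)^{-5/3})\big)=o(\log N),$$

so $1/\gamma_i=O^*(1)$ as well.

(II) *The hyperplanes.* Take one coordinate vector $e_j$ for each $j\ge j_0$. The *transport coordinates* of block $j$ are $e_j$, $e_{j+1}$ and $m-1$ new coordinates. We identify them, in this order, with the coordinates of Lemma 2.4.

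The block also has $d+1$ new *clock coordinates*, with unit vectors $v_0,\dots,v_d$. Transport and clock coordinates together are called *main coordinates*. For a vector $u$ on the main coordinates, write its clock entries in block $j$ as $\kappa c^0,\sigma c^1,\dots,\sigma c^d$, and put $c=(c^1,\dots,c^d)$.

A valve $V$ of block $j$ has a vector $f_V$, a number $\lambda_V\in(0,1]$, and a family $\Lambda_V$ of linear forms in $(c^0,c)$, which we regard as forms in $u$. There are two kinds.

- The *transport valves* are the $V\in\mathcal V$, with $f_V$ from Lemma 2.4, $\Lambda_V$ from Lemma 2.5, and $\lambda_V=1$.
- The *clock valves* are the pairs $V=(a,\varsigma)$ with $1\le a\le d$ and $\varsigma\in\{1,-1\}$. For these,
$$f_V=v_0+\varsigma v_a,\qquad\lambda_V=\frac{\sigma}{2h\kappa^{q-1}},\qquad\Lambda_V=\Big\{c^0+\frac{\varsigma h(Ac)_a}{q-2}\Big\}.$$

For every valve $V$ and every $\ell\in\Lambda_V$, add two new coordinates. Let $\hat u$ be the extension of $u$ that equals $\rho\ell(u)$ at both. Let $z_V$ equal $1$ at the first and $-1$ at the second coordinate of each pair belonging to $V$, and $0$ elsewhere. The vector $\hat f_V$ has finite support, and

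$$\|\hat f_V-f_V\|=O^*(\rho/\sigma)=O^*(h^4).$$

Each valve receives two indices. Denote the corresponding weights by $\xi_n^\pm$ and their means by $\gamma^\pm$. Its two normals are

$$g^\pm=\varepsilon^\pm\hat f_V\pm z_V,\qquad\varepsilon^\pm=\frac{\varepsilon}{\gamma^\pm},\qquad\varepsilon^2\Big(\frac1{\gamma^+}+\frac1{\gamma^-}\Big)=\frac{2(q-1)\rho^{q-2}\lambda_V}{N},\tag{3.8}$$

with $\varepsilon>0$. Since $|q-2|<q$,

$$\varepsilon^\pm=O^*(N^{-9/20}),\qquad\varepsilon^\pm\rho^{2-q}=O^*(N^{-9/20}).\tag{3.9}$$

Let $u_0$ have transport part $e_{j_0}$, and let $c^0=1$, $c=c(0)$ in every block. Put $X_0=\hat u_0$. For large $j_0$ we have $\|X_n\|\le\|X_0\|\le2$.

Every coordinate meets only finitely many normals. So (3.6) gives, coordinatewise,

$$X_n=\hat u_n+\sum_V\alpha_V(n)z_V,\qquad u_n=u_0-\sum_V\Phi_V(n)f_V.\tag{3.10}$$

Here $\alpha_V(0)=\Phi_V(0)=0$ and, with $P_{g^\pm}X_n=t^\pm g^\pm$,

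$$\begin{aligned}\alpha_V(n+1)-\alpha_V(n)&=-\xi_n^+t^++\xi_n^-t^-,\\ \Delta\Phi_V(n):=\Phi_V(n+1)-\Phi_V(n)&=\varepsilon^+\xi_n^+t^++\varepsilon^-\xi_n^-t^-.\end{aligned}\tag{3.11}$$

(III) *One step of a valve.* Let $(c_n^0,c_n)$ be the clock variables of $u_n$ in block $j$. Call a time $n\le N_{j+1}$ *regular* for this block if

$$|\alpha_V(n)|\le\delta\ \text{ for all its valves},\qquad|c_n^0-1|\le h^2,\qquad\|c_n-c(n/N)\|\le h^{1/2}.\tag{3.12}$$

Fix a regular time $n$ and a valve $V$ of the block. By Lemma 2.5(i), each $\ell(u_n)$ with $\ell\in\Lambda_V$ is positive, and both it and its reciprocal are $O^*(1)$. The same then holds for

$$R=R_V(n)=\sum_{\ell\in\Lambda_V}\ell(u_n)^{q-2}.$$

Put $t=\beta\pm\alpha_V(n)$ with $|\beta|\le\delta$. The coefficient of $z_V$ in $X_n-tg^\pm$ is $\mp\beta$. Hence

$$\langle\psi(X_n-tg^\pm),g^\pm\rangle=\varepsilon^\pm\langle\psi(X_n-tg^\pm),\hat f_V\rangle-\sum_{\ell\in\Lambda_V}\big[\psi(y_\ell+\beta)-\psi(y_\ell-\beta)\big],$$

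where $y_\ell=\rho\ell(u_n-t\varepsilon^\pm f_V)=\rho\ell(u_n)+O(\delta)$. We estimate the first term by the Hölder continuity of $\psi$ and the bound on $\hat f_V-f_V$, and the sum by the mean value theorem. The right side becomes

$$\varepsilon^\pm\big(\langle\psi(u_n),f_V\rangle+O^*(h^4)\big)-2(q-1)\rho^{q-2}R\,\beta\,\big(1+O^*(h^4)\big).$$

By (3.9), this has opposite signs at $\beta=\delta$ and $\beta=-\delta$. Therefore $t^\pm=\beta^\pm\pm\alpha_V(n)$, where

$$|\beta^\pm|\le\delta,\qquad\beta^\pm=\frac{\varepsilon^\pm\big(\langle\psi(u_n),f_V\rangle+O^*(h^4)\big)}{2(q-1)\rho^{q-2}R}.$$

Substitution in (3.11) gives

$$|\alpha_V(n+1)|=\big|(1-\xi_n^+-\xi_n^-)\alpha_V(n)-\xi_n^+\beta^++\xi_n^-\beta^-\big|\le\delta,\qquad|\Delta\Phi_V(n)|\le2\delta^2.\tag{3.13}$$

Let $\mathbb E_n$ denote expectation given $\xi_0,\dots,\xi_{n-1}$. Since $\varepsilon^\pm\gamma^\pm=\varepsilon$, the terms with $\alpha_V(n)$ cancel in the mean, and (3.8) yields

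$$\mathbb E_n\Delta\Phi_V(n)=\varepsilon(\beta^++\beta^-)=\frac{\lambda_V}{NR_V(n)}\big(\langle\psi(u_n),f_V\rangle+O^*(h^4)\big).\tag{3.14}$$

(IV) *The clock follows its differential equation.* Let $n^*$ be the first time that is not regular for block $j$, or $N_{j+1}$ if there is none. For each valve of the block, consider the martingale

$$\sum_{\nu<\min(n,n^*)}\big(\Delta\Phi_V(\nu)-\mathbb E_\nu\Delta\Phi_V(\nu)\big).$$

By (3.13), its variance is at most $4\delta^4N_{j+1}=O^*(N^{-3/5})$. Let $\Omega_j$ be the event that all these martingales stay within $N^{-1/4}$ of zero. By Doob's inequality,

$$\mathbb P(\Omega_j)\ge1-N_j^{-1/11}.\tag{3.15}$$

For a clock valve $V=(a,\varsigma)$ at a regular time,

$$1/R_V(n)=1-\varsigma h(Ac_n)_a+O^*(h^2),\qquad\langle\psi(u_n),f_V\rangle=\kappa^{q-1}\big(1+O^*(h^2)\big).$$

So (3.14) reads

$$\mathbb E_n\Delta\Phi_{(a,\varsigma)}(n)=\frac{\sigma}{2hN}\big(1-\varsigma h(Ac_n)_a+O^*(h^2)\big).$$

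By (3.10),

$$\kappa(c_n^0-1)=-\sum_{a,\varsigma}\Phi_{(a,\varsigma)}(n),\qquad\sigma\big(c_n-c(0)\big)_a=\Phi_{(a,-1)}(n)-\Phi_{(a,1)}(n).$$

On $\Omega_j$ we therefore have, for all $n\le n^*$,

$$c_n^0-1=O^*(h^3),\qquad c_n=\tilde c_n+O^*(h),\quad\text{where }\tilde c_n=c(0)+\frac1N\sum_{\nu<n}Ac_\nu.$$

For $n<n^*$ it follows that $\tilde c_{n+1}=e^{A/N}\tilde c_n+O^*(h/N)$. Summing these errors with Lemma 2.5(i), we get $c_n=c(n/N)+O^*(h)$ for $n\le n^*$. Together with (3.13), this shows that $n^*$ itself is regular. Hence, on $\Omega_j$, all times $n\le N_{j+1}$ are regular.

For a transport valve, (3.12) gives $1/R_V(n)=K_V(n/N)+O^*(h^{1/2})$. By (3.14), on $\Omega_j$,

$$\Phi_V(n)=\frac1N\sum_{\nu<n}K_V(\nu/N)\langle\psi(u_\nu),f_V\rangle+O^*(h^{1/2}),\qquad n\le N_{j+1}.\tag{3.16}$$

(V) *Block $j$ moves the mass from $e_j$ to $e_{j+1}$.* Assume that all the events $\Omega_j$, $j\ge j_0$, occur.

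Call a quantity *small* if it is $O(j^{\,b-aC_2})$ for some $a,b>0$ depending only on $q$. The numbers $\mu$ of blocks $j-1,j,j+1$ are small, and so is $O^*(h^a)$ for fixed $a>0$. Smallness is preserved by taking fixed positive powers, and by multiplying by $5^m$ or by a fixed power of $m$.

Choose integers $N_{j-1}=n_0<n_1<\dots<n_{2^m}=N$ with $NQ_k\subset(n_k,n_{k+1})$. For $j=j_0$ take $n_0=0$ instead. Only the transport valves of blocks $j-1,j,j+1$ change the transport coordinates of block $j$, and (3.16) holds for all of them up to time $N$. Replace each of their $\Phi_V$ in (3.10) by its main term from (3.16), and restrict to the transport coordinates of block $j$. Call the result $\tilde u_n$. It differs from the restriction of $u_n$ by $O^*(h^{1/2})$.

Put $\mathcal O_n=\mathcal V(k)$ if $n/N\in Q_k$, and $\mathcal O_n=\emptyset$ if $n/N$ lies in no $Q_k$. We claim that, for $n_0\le n<N$,

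$$\tilde u_{n+1}=\tilde u_n-\frac1N\sum_{V\in\mathcal O_n}K_V(n/N)\langle\psi(\tilde u_n),f_V\rangle f_V+\zeta_n,\qquad\sum_n\|\zeta_n\|\text{ small}.\tag{3.17}$$

Indeed, the total contribution of block $j-1$ is small by Lemma 2.5(iv). That of block $j+1$ is small by Lemma 2.5(iii), since $n/N_{j+1}<1/5$. Lemma 2.5(iii) also covers the valves of block $j$ outside $\mathcal O_n$. Finally, replacing $\psi(u_n)$ by $\psi(\tilde u_n)$ costs $O^*(h^{\vartheta/2})$ in total.

For bounded real $x,y$ we have $|x+y|^q\le|x|^q+q\psi(x)y+C|y|^{1+\vartheta}$. Apply this coordinatewise to (3.17), in which the sum over $\mathcal O_n$ contributes $O^*(1/N)$ at each step. For $n_0\le n\le n'\le N$ we obtain

$$\|\tilde u_{n'}\|^q+\frac qN\sum_{\nu=n}^{n'-1}\sum_{V\in\mathcal O_\nu}K_V(\nu/N)\langle\psi(\tilde u_\nu),f_V\rangle^2\le\|\tilde u_n\|^q+\text{small}.\tag{3.18}$$

Put $\pi_k=\langle w_k,\tilde u_{n_k}\rangle$. Let $k<2^m$, and suppose that $\pi_k\ge1/2$. By Lemma 2.4(ii) and (3.17),

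$$\langle w_k,\tilde u_n\rangle=\pi_k+\text{small},\qquad n_k\le n\le n_{k+1}.\tag{3.19}$$

The middle three fifths of $NQ_k$ contain at least $5^{-m}N/2$ integers. By (3.18) and Lemma 2.5(ii), one of them, say $\nu$, satisfies

$$\sum_{V\in\mathcal V(k)}\langle\psi(\tilde u_\nu),f_V\rangle^2\le C5^m\mu.$$

Lemma 2.4(iii) now gives $\psi(\tilde u_\nu)=tw_k+\text{small}$, with $|t|=\|\tilde u_\nu\|^{q-1}+\text{small}$. Pair this with $\tilde u_\nu$ and use (3.19). Since $\|\tilde u_\nu\|\ge1/3$, we get $\|\tilde u_\nu\|\le\pi_k+\text{small}$. By (3.18), the same bound holds at time $n_{k+1}$.

Let $w_k^*$ be the norming functional of $w_k$. In $\ell^q$, the last bound and (3.19) show that

$$\phi(\tilde u_{n_{k+1}},\pi_kw_k^*)=\|\tilde u_{n_{k+1}}\|^2-2\pi_k\langle w_k,\tilde u_{n_{k+1}}\rangle+\pi_k^2$$

is small. By Lemma 2.2(ii), $\tilde u_{n_{k+1}}=\pi_kw_k^*+\text{small}$. In $\ell^p$ we have $1-\langle w_{k+1},w_k^*\rangle=\phi(w_{k+1},w_k)/2$. So Lemmas 2.2(iii) and 2.4(i) give

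$$\pi_{k+1}\ge\pi_k-Cm^22^{-mr}-\text{small}.\tag{3.20}$$

By the choice of $C_1$, $2^{-m(r-1)}\le j^{-3}$. We now fix $C_2$ so large that $2^m$ times the small term in (3.20) is $O(j^{-3})$. For large $j$, the total loss in block $j$, including the differences between $\tilde u_n$ and $u_n$ at the two endpoints, is then at most $j^{-2}$.

The last vector $w_{2^m}=e_{j+1}$ of block $j$ is the first vector of block $j+1$, and the initial pairing is 1. Take $j_0$ so large that $\sum_{j\ge j_0}j^{-2}\le1/4$. Induction then gives $\pi_k\ge1/2$ in every block.

By (3.19), for $N_{j-1}\le n\le N_j$ the restriction of $X_n$ to the transport coordinates of block $j$ has norm at least $1/3$. Each coordinate belongs to at most two blocks, so $\{X_n\}$ has no convergent subsequence. By (3.15), this happens with probability at least

$$1-\sum_{j\ge j_0}N_j^{-1/11}.\tag{3.21}$$

(VI) *Assignment of indices, and probability one.* Take chains on disjoint sets of coordinates, with large starting indices $j_1<j_2<\cdots$. Choose these so sparse that at most $(\log j)^{1/4}$ of them are at most $j$. Number all the hyperplanes consecutively, in order of their block index $j$.

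A block has at most $2(4m+2d)=O((\log j)^2)$ hyperplanes. So the indices used up to block $j$ are $O(j(\log j)^{9/4})$, and (3.7) holds if $j_1$ is large. The numbers of hyperplanes do not depend on their indices, so this numbering can be fixed before the normals (3.8) are defined.

Start from $\sum_\nu2^{-\nu}X_0^{(\nu)}$, where $X_0^{(\nu)}$ is the initial vector of chain $\nu$. In $\ell^q$, the mapping $P_g$ is homogeneous and depends only on the coordinates in the support of $g$. Hence each chain evolves as above, apart from its factor $2^{-\nu}$.

The bound (3.21) for chain $\nu$ tends to 1 as $\nu\to\infty$. So almost surely at least one chain has no convergent subsequence, and then neither has $\{X_n\}$. Since $J$ is continuous, the same is true of $\{x_n\}$. □

**Remark.** In Theorem 3.2 each $\Pi_i$ is closed and quasi-$\phi$-nonexpansive, and maps the ball $C_0=\{x:\|x\|\le\|x_0\|\}$ into itself. If $\sum_i\gamma_i<1$, then [20, Corollary 3.2] applies with $S=I$, $T_i=\Pi_i$ and constant weights. Thus (1.1) converges strongly for the very data on which its first line alone diverges.

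The dual of an infinite-dimensional space $L^p$ contains $\ell^q$ isometrically, spanned by disjointly supported functions. So the two theorems give the following statement.

**Corollary 3.1.** *Let $E$ be an infinite-dimensional space $L^p$, $1<p<\infty$, and assume (1.3). If $p=2$, or if (1.4) holds, then (1.2) converges strongly to $\Pi_Fx_0$ almost surely, for every system and every $x_0$. If $p\ne2$ and (1.5) holds, then for some system and some $x_0$ it almost surely has no strongly convergent subsequence.*

Checking (1.4) and (1.5) for particular weights, we obtain the threshold in explicit form.

**Corollary 3.2.** *Let $E$ be an infinite-dimensional space $L^p$, $1<p<\infty$, $p\ne2$, and assume (1.3). Almost sure strong convergence of (1.2), for all systems and all starting points,*

*(i) holds if $\gamma_i$ is proportional to $\exp(-\exp(i^\theta))$ with $\theta>1$, and also if $\gamma_i$ is proportional to $2^{-2^i}$ and $p<4$;*

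*(ii) fails if $\gamma_i$ is proportional to $\exp(-\exp(i^\theta))$ with $0<\theta<1$, to $2^{-i}$, or to $i^{-a}$ with $a>1$.*

## References

[1] Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, In: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, New York (1996), 15-50.

[2] Ya.I. Alber, D. Butnariu, Convergence of Bregman projection methods for solving consistent convex feasibility problems in reflexive Banach spaces, *J. Optim. Theory Appl.*, **92** (1997), 33-61.

[3] C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, arXiv:1905.00605 (2019).

[4] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, **26** (2001), 193-205.

[5] J.P. Boyle, R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, *Lecture Notes in Statist.*, **37** (1986), 28-47.

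[6] Y. Censor, S. Reich, Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization, *Optimization*, **37** (1996), 323-339.

[7] G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, *La Ricerca Scientifica*, **9** (1938), 326-333.

[8] M. Ganichev, N.J. Kalton, Convergence of the weak dual greedy algorithm in $L_p$-spaces, *J. Approx. Theory*, **124** (2003), 89-95.

[9] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.

[10] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938-945.

[11] E. Kopecká, A. Paszkiewicz, Strange products of projections, *Israel J. Math.*, **219** (2017), 271-286.

[12] H.J. Kushner, D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York (1978).

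[13] S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, *J. Approx. Theory*, **134** (2005), 257-266.

[14] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372-379.

[15] A. Pinkus, The alternating algorithm in a uniformly convex and uniformly smooth Banach space, *J. Math. Anal. Appl.*, **421** (2015), 747-753.

[16] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.*, **20** (1975), 326-350.

[17] F. Schöpfer, D.A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, *Math. Program.*, **173** (2019), 509-536.

[18] F. Schöpfer, A.K. Louis, T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, *Inverse Problems*, **22** (2006), 311-329.

[19] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, **15** (2009), 262-278.

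[20] J.F. Tang, S.S. Chang, M. Liu, J.A. Liu, Strong convergence theorem of a hybrid projection algorithm for a family of quasi-$\phi$-asymptotically nonexpansive mappings (I), *Int. J. Pure Appl. Math.*, **61** (2010), 177-186.

[21] Z.B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189-210.
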